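# Fixed-domain inefficiency of all composite likelihoods of bounded order for randomly sampled Matérn fields in dimension two or more

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a centered Matérn field with known smoothness $\nu$, observed without noise at $n$ independent random sites with bounded average density in a bounded subset of $\mathbb R^d$. We study all composite likelihoods of bounded order at once. Their marginal or conditional components involve a bounded number of observations, may be chosen after seeing the sites, and may receive any nonnegative weights. First, we estimate the variance when the spatial scale is known. For $d\ge2$ and every $\nu$, the efficiency of the best such estimator relative to maximum likelihood tends to zero. The loss is at least a power of $n$ if $\nu$ is not an integer and lies at distance less than $d/4$ from one. For uniform sites in dimension one, the rate $n^{1/2}$ is attainable if and only if the fractional part of $\nu$ belongs to $[1/4,3/4)$. Second, for $d\le3$, estimating the scale over a compact interval does not restore the rate $n^{1/2}$ for the microergodic parameter. Finally, for equispaced sites on the line and $\nu<1/4$, an explicit bound shows that this rate requires components whose size grows at least like $\log n$.

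**Keywords:** Gaussian process, composite likelihood, Vecchia approximation, microergodicity, efficiency, lower bound, fixed-domain asymptotics.

## 1 Introduction

The Matérn family is the standard covariance model of spatial statistics. Under fixed-domain asymptotics in dimension $d\le3$, its variance $\sigma^2$ and spatial scale $\alpha$ cannot be estimated consistently, but the microergodic parameter $\sigma^2\alpha^{2\nu}$ can [19, 24]. Its maximum likelihood estimator (MLE) converges at rate $n^{1/2}$ [11], and a general efficiency theory is now available [4]. The likelihood costs $O(n^3)$ operations, so it is often replaced by a composite likelihood, that is, a weighted sum of low-dimensional marginal or conditional log likelihoods [13, 21]. Pairwise likelihoods, block likelihoods, pseudo-likelihoods and Vecchia's approximation [6, 22] are all of this form.

The user must choose the components and their weights [14], and much work has gone into this choice. Stein, Chi and Welty [20] recommend conditioning on some distant observations, and Guinness [7] shows the benefit of reordering and grouping. The basic question is what the best choice can achieve when the size of the components stays bounded.

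The fixed-domain results that we know of concern particular choices. Pairwise likelihoods are analyzed in [1] for the exponential covariance on the line. Bachoc and Lagnoux [2] condition on a fixed number of nearest neighbors, for equispaced sites on the line and $\nu<3/4$. They obtain the rate $n^{1/2}$ for $\nu\ge1/4$. For $\nu<1/4$ they find the slower rate $n^{2\nu}$, under a nondegeneracy condition that they check numerically for two-sided neighborhoods. They leave open the differentiable and multi-dimensional cases. Conditions under which Vecchia's approximation matches the MLE are given in [10, 25], with a number of neighbors that grows with $n$. It was thus unclear whether the slow rate in [2] is special to very rough processes and nearest neighbors.

We show that, for random sites, the loss of the rate $n^{1/2}$ is the general rule. In dimension $d\ge2$, for every smoothness, no choice of components of bounded size and of nonnegative weights attains it (Theorem 3.2). In dimension one, with uniform sites, the only exceptions are the interval $1/4\le\nu<3/4$ of [2] and its integer translates (Theorem 3.4). For $d\le3$, the lower bounds extend to joint estimation of the scale over a compact interval (Theorem 4.1). On the line we also give a non-asymptotic bound (Theorem 3.8) and prove the nondegeneracy condition of [2] (Corollary 3.9).

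The mechanism is an overdetermined linear system. Let $r$ be the integer nearest to $\nu$. To reach the rate $n^{1/2}$, a positive share of the kriging errors must carry very little energy at low frequencies. After rescaling, such an error must annihilate the polynomials of degree $r$, while still satisfying the kriging equations for a drift of degree $r-1$. These are more equations than there are kriging weights, and almost no configuration of sites solves them.

Two special cases of this low-frequency effect are known. One is the constant term found in [2]. The other is the slow convergence of quadratic variations built on increments of too low an order [5, 8]. Our work is to show that no selection of components avoids both. We use generalized covariances [16], a Hilbert–Schmidt bound of the kind used for the equivalence of Gaussian measures [18], and a concentration-compactness argument in the spirit of [15].

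Section 2 defines the estimators. Section 3 treats the variance parameter and Section 4 treats joint estimation. Section 5 discusses the scope of the results, and the appendix contains the proofs.

## 2 The context and notation

Let $D\subset\mathbb R^d$ be bounded, let $\nu>0$ be known, and set $\tau=\nu+d/2$. For $\alpha>0$, define
$$f_\alpha(\omega)=(\alpha^2+|\omega|^2)^{-\tau},\qquad \Gamma_\alpha(x)=\int_{\mathbb R^d}e^{i\omega\cdot x}f_\alpha(\omega)\,d\omega .$$
The centered Gaussian field $Y$ has covariance function $\theta_0\Gamma_{\alpha_0}$. In this parametrization, $\theta$ is a fixed multiple of $\sigma^2\alpha^{2\nu}$. We observe $y_i=Y(x_i)$ at distinct sites $x_1,\dots,x_n\in D$. We write
$$q=\lfloor\nu\rfloor,\qquad H=\nu-q .$$

**Definition 2.1.** A composite log likelihood of order $m$ is a finite sum
$$\sum_j w_j\log p_{\theta,\alpha}\big(y_{i_j}\mid y_l,\ l\in S_j\big),\tag{1}$$
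where $i_j\notin S_j\subset\{1,\dots,n\}$, $|S_j|\le m$, $w_j\ge0$ and $\sum_jw_j=1$.

The sets $S_j$ may be empty, and they need not be local or compatible with an ordering. The number of terms is arbitrary. The components and weights may depend measurably on the sites, and even on $(\theta_0,\alpha_0)$. They do not depend on the observed values and are held fixed during the maximization. By the chain rule, (1) covers every nonnegative combination of marginal or conditional log likelihoods of blocks, if each term involves at most $m+1$ observations.

Let $e_{j,\alpha}$ be the error of the kriging predictor of $y_{i_j}$ from $(y_l)_{l\in S_j}$, computed and standardized under the covariance $\Gamma_\alpha$. For fixed $\alpha$, (1) is maximized at
$$\hat\theta(\alpha)=\sum_jw_j\,e_{j,\alpha}^2 .\tag{2}$$

## 3 Estimation of a variance parameter

### 3.1 Main assumptions and expression of the optimal variance

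In this section $\alpha_0$ is known, so that estimating $\theta_0$ amounts to estimating the variance. The composite likelihood estimator (CLE) $\hat\theta(\alpha_0)$ is unbiased. Given the sites, let
$$V_{n,m}=\min\ \mathrm{Var}\big(\hat\theta(\alpha_0)/\theta_0\big),$$
where the minimum is over all composite likelihoods of order $m$. For the MLE this variance is exactly $2/n$. Hence $2/(nV_{n,m})$ is the best relative efficiency available at order $m$.

**Condition 3.1.** For each $n$, the sites are independent of each other and of $Y$. They have densities $p_{n,1},\dots,p_{n,n}$ with $\sum_ip_{n,i}\le C_0n$, where $C_0$ does not depend on $n$.

This covers i.i.d. sites with a bounded density. It also covers grids whose points are independently and uniformly jittered by a fixed fraction of the mesh, however small.

### 3.2 Main results

**Theorem 3.2.** *Assume Condition 3.1 and let $m$ be fixed.*

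*(i) If $d\ge2$, or if $d=1$ and $H\notin[1/4,3/4)$, then $nV_{n,m}\to\infty$ in probability.*

*(ii) If $0<\mathrm{dist}(\nu,\mathbb Z)<d/4$, there is $\varepsilon>0$, depending on $m$ and on the model, such that $\mathbb P(nV_{n,m}\ge n^{\varepsilon})\to1$.*

Part (i) includes the exponential covariance in the plane and in space. Part (ii) applies to every non-integer $\nu$ when $d\ge3$, and whenever $2\nu$ is not an integer when $d=2$. The large variance is not caused by rare events.

**Corollary 3.3.** *Under the assumptions of Theorem 3.2(i), every sequence of CLEs of order $m$ satisfies $n^{1/2}|\hat\theta(\alpha_0)-\theta_0|\to\infty$ in probability.*

The case excluded from Theorem 3.2(i) is a true exception, which gives a complete classification.

**Theorem 3.4.** *Let the sites be i.i.d. uniform on $[0,1]^d$. There is a fixed $m$ for which $nV_{n,m}$ is bounded in probability if and only if $d=1$ and $1/4\le H<3/4$. In that case $m=q+1$ suffices.*

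**Remark 3.5.** The proof of Theorem 3.2(i) also covers restricted composite likelihoods, in which the $e_j$ are standardized universal kriging errors, provided that the polynomial drift has degree less than $\lfloor\nu+1/2\rfloor$. For $d\ge2$ and $\nu\ge1/2$, filtering out a constant mean as in [20] therefore does not help.

Nonnegativity of the weights is essential. The squares $y_i^2$ and $(y_i-\mathrm{Corr}(y_i,y_l)\,y_l)^2$ span all quadratic forms, so signed weights reproduce the MLE at order one.

### 3.3 Regular designs

On a grid, symmetric configurations can solve the overdetermined system of the introduction, and the proof of Theorem 3.2 does not apply as it stands. For rough fields the conclusion persists.

**Proposition 3.6.** *Let the sites be $\{1/N,\dots,1\}^d$, with $n=N^d$. For all $\nu\in(0,\min(1,d/4))$ outside a countable set, $nV_{n,m}\to\infty$ for every fixed $m$.*

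On the line we obtain an explicit bound, for a larger class of covariances.

**Condition 3.7.** The correlation function $k$ on $\mathbb R$ is continuous, is convex on $[0,\infty)$, and tends to zero at infinity. For some $\kappa\in(0,1)$, the function $\gamma=1-k$ satisfies $\gamma(2t)\le2(1-\kappa)\gamma(t)$ for $0<t\le1/2$.

Both families used in the experiments of [2] satisfy this condition. For the generalized Slepian function $(1-|t|^s)^+$ with $0<s<1$, one can take $\kappa=1-2^{s-1}$. A Matérn correlation with $\nu<1/2$ is a mixture of exponentials, so $\gamma(2t)/\gamma(t)<2$, and this ratio tends to $2^{2\nu}<2$ at zero.

**Theorem 3.8.** *Let $Y$ have covariance $\sigma_0^2k$, where $k$ is known and satisfies Condition 3.7. Let $n\ge2$ sites in $[0,1]$ have mutual distances at least $h$. Then every CLE $\hat\sigma^2$ of order $m$ satisfies*
$$\mathrm{Var}\Big(\frac{\hat\sigma^2}{\sigma_0^2}\Big)\ \ge\ 2\kappa^2\Big(\frac\kappa2\Big)^{4m}\gamma(h)^2\Big(\int_0^1k(t)\,dt\Big)^2 .$$

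For equispaced sites and a Matérn covariance with $\nu<1/4$, the rate $n^{2\nu}$ of [2] is thus the best possible at any bounded order. Moreover, $V_{n,m}=O(1/n)$ requires
$$m\ \ge\ \frac{(1-4\nu)\log n}{4\log(2/\kappa)}-O(1).$$

The proof gives a quantitative form of the positivity of the weights of the best linear estimator of the mean, which for convex correlations goes back to Hájek [9]. It also settles Condition 3.2 of [2].

**Corollary 3.9.** *Let $0<s<1$, $K\ge1$ and $L\ge0$. Let $b$ be the inverse of the matrix $B=(i^s+j^s-|i-j|^s)_{1\le i,j\le K+L}$. Then $\sum_jb_{K,j}\,j^s>0$.*

## 4 Joint estimation of the variance and spatial scale parameters

Suppose now that (1) is also maximized over $\alpha$ in a compact interval $A\subset(0,\infty)$. The CLE of the microergodic parameter is then $\hat\theta(\hat\alpha)$. The next result holds for every design and every order, and for every way of choosing $\hat\alpha\in A$ from the data.

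**Theorem 4.1.** *Let $d\le3$. There is $\delta>0$, depending only on $d,\nu,D,\alpha_0$ and $A$, with the following property. For any fixed sites and any composite likelihood, with $v=\mathrm{Var}(\hat\theta(\alpha_0)/\theta_0)$,*
$$\mathbb P\Big(\sup_{\alpha\in A}\hat\theta(\alpha)\le\theta_0\big(1-\delta\sqrt v\big)\Big)\ge\delta .$$

Applying this conditionally on the sites gives the following.

**Corollary 4.2.** *Let $d\le3$, let the assumptions of Theorem 3.2(i) hold, and let $\hat\alpha$ take values in $A$. For every sequence of composite likelihoods of order $m$, the sequence $n^{1/2}(\hat\theta(\hat\alpha)-\theta_0)$ is not tight, and its second moment tends to infinity.*

In contrast, the joint MLE over a compact interval is asymptotically Gaussian at rate $n^{1/2}$ [11].

## 5 Concluding remarks

For randomly sampled Matérn fields in dimension at least two, tuning the ordering, the neighbors or the nonnegative weights cannot give a composite likelihood of bounded order a positive asymptotic efficiency. The order must grow, or the estimator must leave this class. Local estimators built on contrasts that annihilate enough polynomials, such as those of [12], are an example of the second option.

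The results have the following limits. The exponent in Theorem 3.2(ii) is not explicit, and nothing is claimed about the efficiency at a given sample size. We do not determine how fast the order must grow when $d\ge2$. The probability $\delta$ in Theorem 4.1 may be small, and our proof needs $A$ to be compact. Noisy observations, and regular grids outside the cases of Section 3.3, are not covered.

## A Proofs

We take $\theta_0=1$. The constants $c,C>0$ may change from line to line. They never depend on $n$, on the sites, or on the components and weights.

Measures are real and finitely supported. We write $\mu(\varphi)=\int\varphi\,d\mu$ and $\hat\mu(\omega)=\int e^{-i\omega\cdot x}\mu(dx)$. Let $\Pi_j$ be the space of polynomials of degree at most $j$, with $\Pi_{-1}=\{0\}$. We write $\mu\perp\Pi_j$ if $\mu$ annihilates $\Pi_j$, that is, if $\hat\mu(\omega)=O(|\omega|^{j+1})$ at zero. Let
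$$\|\mu\|_-^2=\int|\hat\mu|^2(1+|\omega|^2)^{-\tau}d\omega .$$
This is the norm dual to that of the Sobolev space $H^\tau$. Multiplication by a smooth compactly supported function is bounded for $\|\cdot\|_-$, uniformly over its translates.

### A.1 Two trace inequalities

Let $\mathcal V$ be the space of measures on the sites, with inner product
$$\langle\mu,\lambda\rangle=\int\hat\mu\,\overline{\hat\lambda}\,f_{\alpha_0}=\mathrm{Cov}(\mu(Y),\lambda(Y)).$$
A *residual* with target $x$ and conditioning set $S$ is a measure of norm one on $S\cup\{x\}$ that is orthogonal to all measures on $S$. We call the points of $S\cup\{x\}$ its sites. Then $e_{j,\alpha_0}=\mu_j(Y)$ for a residual $\mu_j$, and
$$\mathrm{Var}\,\hat\theta(\alpha_0)=2\|M\|_2^2,\qquad M=\sum_jw_j\,\mu_j\otimes\mu_j,\tag{3}$$
where $\|\cdot\|_2$ is the Hilbert–Schmidt norm.

**Lemma A.1.** *(i) If $P_E$ is the orthogonal projection onto a subspace $E$ of $\mathcal V$, then $\sum_jw_j\|P_E\mu_j\|^2\le\|M\|_2(\dim E)^{1/2}$.*

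*(ii) For a real even $g\in L^2(\mathbb R^d)$, define $T_g$ on $\mathcal V$ by $\langle T_g\mu,\lambda\rangle=\int g\,\hat\mu\overline{\hat\lambda}f_{\alpha_0}$. Then $\|T_g\|_2\le C\|g\|_{L^2}$. Consequently*
$$\sum_jw_j\int g\,|\hat\mu_j|^2f_{\alpha_0}\le C\|M\|_2\|g\|_{L^2}.$$
*The constant is uniform for $\alpha_0$ in a compact subset of $(0,\infty)$.*

*Proof.* The two sums equal $\mathrm{tr}(MP_E)$ and $\mathrm{tr}(MT_g)$. By the Cauchy–Schwarz inequality, only the bound on $T_g$ needs proof.

Let $\chi_D$ be smooth, compactly supported and equal to one on $D$. For $\mu\in\mathcal V$,
$$|\hat\mu(\omega)|\le C\|\mu\|\,\|\chi_De^{-i\omega\cdot}\|_{H^\tau}\le C\|\mu\|(1+|\omega|)^\tau .$$
Hence an orthonormal basis $(\lambda_l)$ of $\mathcal V$ satisfies $\sum_l|\hat\lambda_l|^2f_{\alpha_0}\le C$. The functions $\hat\lambda_lf_{\alpha_0}^{1/2}$ are orthonormal in $L^2$. Bessel's inequality gives
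$$\|T_g\|_2^2\le\sum_l\int g^2|\hat\lambda_l|^2f_{\alpha_0}\le C\|g\|_{L^2}^2.\qquad\square$$

### A.2 Generic configurations

In Sections A.2 to A.5 we fix an integer $r\ge q$ such that
$$\nu-d/4<r\le\nu+d/4 .\tag{4}$$
Under the assumptions of Theorem 3.2 we take $r=\lfloor\nu+1/2\rfloor$, which satisfies (4).

Let $G(x)=c_G|x|^{2\nu}$ if $\nu\notin\mathbb N$, and $G(x)=c_G|x|^{2\nu}\log|x|$ otherwise. Put $[\mu,\lambda]=\iint G(x-x')\,\mu(dx)\lambda(dx')$. For a suitable $c_G\ne0$,
$$[\mu,\lambda]=\int\mathrm{Re}\big(\hat\mu\,\overline{\hat\lambda}\big)|\xi|^{-2\tau}d\xi\qquad\text{if }\mu\perp\Pi_r\text{ and }\lambda\perp\Pi_{r-1}.\tag{5}$$
This is the spectral representation of a generalized covariance [16]. Indeed, the measure with Fourier transform $\hat\mu\overline{\hat\lambda}$ annihilates $\Pi_{2r}\supset\Pi_{2q}$. We may therefore subtract from $\cos(\xi\cdot x)$ its Taylor polynomial of degree $2q$, the top term being subtracted only for $|\xi|\le1$ when $\nu$ is an integer. By scaling, the resulting integral against $|\xi|^{-2\tau}$ is $G(x)$, up to an element of $\Pi_{2q}$.

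A configuration $X$ of $p+1$ points is *generic* if its points are distinct and every $S$ obtained by deleting one point has the following two properties.

- **(a)** The restrictions to $S$ of the elements of $\Pi_{r-1}$ form a space of dimension $\min(p,\dim\Pi_{r-1})$.
- **(b)** If a measure $\mu\perp\Pi_r$ on $X$ satisfies $[\mu,\lambda]=0$ for all measures $\lambda\perp\Pi_{r-1}$ on $S$, then $\mu=0$.

Genericity is invariant under translations, and a single point is generic. Let $\mathcal N_p$ be the set of $(t_1,\dots,t_p)$ such that $(0,t_1,\dots,t_p)$ is not generic. It is a Borel set, since (a) and (b) are rank conditions on matrices with continuous entries.

**Lemma A.2.** *The set $\mathcal N_p$ has Lebesgue measure zero.*

*Proof.* Distinctness and (a) fail only on a proper algebraic set. By Fubini's theorem, it suffices to fix a set $S$ of $p$ distinct points and to prove (b) for $X=S\cup\{x\}$ and almost every $x$.

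Consider the pairs $(\lambda,P)$, where $\lambda\perp\Pi_{r-1}$ is a measure on $S$ and $P\in\Pi_r$. They form a space of dimension at least $p-\dim\Pi_{r-1}+\dim\Pi_r>p$. So there is a nonzero pair for which
$$W=\sum_{z\in S}\lambda(\{z\})\,G(\cdot-z)+P$$
vanishes on $S$.

Suppose that (b) fails at $x\notin S$, with a measure $\mu\ne0$. Then $\mu(\{x\})\neq0$. Otherwise $\mu$ would be carried by $S$, and we would have $[\mu,\mu]=0$, contrary to (5). Since
$$\mu(\{x\})W(x)=\mu(W)=[\mu,\lambda]+\mu(P)=0,$$
we get $W(x)=0$.

It remains to show that the zero set of $W$ is null. This is clear if $\lambda=0$. Otherwise fix $z$ with $\lambda(\{z\})\ne0$.

If $d\ge2$, then $W$ is real analytic on the connected set $\mathbb R^d\setminus S$. It is not identically zero, because it is not smooth at $z$.

If $d=1$, then (4) shows that $2\nu$ is not an odd integer. The restriction of $W$ to a component of $\mathbb R\setminus S$ extends holomorphically to the upper half-plane. The term attached to $z$ has a branch point at $z$, while all other terms continue across $z$. So the extension is not identically zero. $\square$

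### A.3 Selection of one residual

Let $N=n^{1/d}\ge\alpha_0$, and multiply all sites by $N$. The covariance $N^{2\nu}\Gamma_{\alpha_0}(\cdot/N)$ has spectral density $\phi_N=f_{\alpha_0/N}$, and
$$(1+|\xi|^2)^{-\tau}\le\phi_N(\xi)\le|\xi|^{-2\tau}.\tag{6}$$
Until the end of Section A.5, residuals are taken in these coordinates and with respect to $\phi_N$. This does not change $\|M\|_2$. Define
$$g(\xi)=\frac{\mathbf 1_{\{|\xi|\le1\}}}{|\xi|^{d/2}\log(e/|\xi|)} .$$
Since $g\in L^2$, Lemma A.1(ii) applied to $g(\cdot/N)$ gives
$$\sum_jw_j\int g\,|\hat\mu_j|^2\phi_N\le Cn^{1/2}\|M\|_2 .\tag{7}$$
For a set $\mathcal B$ of sites, let $\mathcal B^+$ be the set of sites within distance one of $\mathcal B$.

**Lemma A.3.** *There are $c_1,C_1>0$ and $a_1\ge1$ with the following property. Let $\Lambda\ge1$, let a composite likelihood of order $m$ satisfy $\|M\|_2\le\Lambda n^{-1/2}$, and let $|\mathcal B^+|\le c_1\Lambda^{-a_1}n$. Then one of its residuals $\mu$ has a site $t\notin\mathcal B$ such that*
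$$\int(1+g)|\hat\mu|^2\phi_N\le C_1\Lambda,\qquad|\mu|\big(\bar B(t,1)\big)\ge c_1\Lambda^{-a_1}.$$

*Proof.* By (7) and Markov's inequality, the residuals that satisfy the first bound have total weight at least $1/2$, if $C_1$ is large enough. Let $\mu$ be one of them.

On the unit ball, $g(\xi)\ge c|\xi|^{-d/4}$. Hence the ball of radius $u=c\Lambda^{-4/d}$ carries at most half of the mass of the probability density $|\hat\mu|^2\phi_N$. By (6), $\|\mu\|_-\ge cu^\tau$.

Fix a smooth $\chi$ supported in the unit ball with $\chi(0)=1$, and put $\chi_t=\chi(\cdot-t)$. If $t_0,t_1,\dots$ are the sites of $\mu$, then
$$\mu=\sum_l\Big(\prod_{l'<l}(1-\chi_{t_{l'}})\Big)\chi_{t_l}\mu .$$
There are at most $m+1$ terms. So some site $t$ of $\mu$ satisfies
$$\|\chi_t\mu\|_-\ge\eta:=c\Lambda^{-4\tau/d}.$$
Since $\tau>d/2$, this implies $|\mu|(\bar B(t,1))\ge c\eta$.

Let $E$ be the orthogonal complement in $\mathcal V$ of the measures carried by the sites outside $\mathcal B^+$. Then $\dim E=|\mathcal B^+|$. If $t\in\mathcal B$, we have $\chi_t\mu=\chi_tP_E\mu$, so $\eta\le C\|P_E\mu\|$ by (6). By Lemma A.1(i), the residuals for which this happens have total weight at most
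$$C\eta^{-2}\Lambda\,(|\mathcal B^+|/n)^{1/2}.$$
This is less than $1/2$ if $a_1=2+16\tau/d$ and $c_1$ is small. $\square$

### A.4 A compactness lemma

We use one of the two weight functions
$$\psi_N=1+g\qquad\text{or}\qquad\psi_N(\xi)=1+(\alpha_0^2N^{-2}+|\xi|^2)^{-\beta/2},\tag{8}$$
where the second requires $2|r-\nu|<\beta<d/2$. In both cases $\psi_N\le C(1+g)$, and $\psi_N$ converges to a radial function $\psi$, locally uniformly away from zero. Moreover,
$$\int_{|\xi|\le1}|\xi|^{2r-2\tau}\psi(\xi)\,d\xi=\infty,\qquad\int\min(1,|\xi|^{2r})\,\sup_N\frac{\phi_N}{\psi_N}\,d\xi<\infty .\tag{9}$$
For the first weight, these follow from the right and the left inequality in (4), respectively. For the second, they follow from $\beta>2|r-\nu|$ and $\phi_N/\psi_N\le|\xi|^{-2\tau}\min(1,|\xi|^\beta)$.

Fix open sets $U_p\supset\mathcal N_p$ for $1\le p\le m$. Call a real number $N\ge\alpha_0$ *attainable at level $\Lambda$* if there is a residual $\mu$ for $\phi_N$ with the following properties.

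1. It has at most $m+1$ sites, all in $\bar B(0,N\,\mathrm{diam}D)$, and one of them is the origin.
2. $\int\psi_N|\hat\mu|^2\phi_N\le\Lambda$ and $|\mu|(\bar B(0,1))\ge1/\Lambda$.
3. For each $p$, no $p$-tuple of distinct nonzero sites of $\mu$ belongs to $U_p$.

**Lemma A.4.** *For each $\Lambda$, the set of attainable numbers is bounded.*

*Proof.* Otherwise there are such residuals $\mu_N$ along a sequence $N\to\infty$. After taking a subsequence, the number of sites and the label of the target are constant, and each site either converges or tends to infinity. The complements of the $U_p$ are closed, so by property 3 the finite limits form a generic configuration $X$. In particular, they are distinct.

By (6), $\|\mu_N\|_-\le1$. Testing against a smooth bump around each point of $X$ shows that the coefficients of the convergent sites are bounded. Along a further subsequence they converge and define a measure $\mu$ on $X$. By property 2, $\mu\ne0$.

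Now $\mu_N\to\mu$ as distributions, and hence weakly in $H^{-\tau}$. The functions $\hat\mu_N(\psi_N\phi_N)^{1/2}$ are bounded in $L^2$, and $\psi_N\phi_N$ converges locally uniformly away from zero. Therefore
$$\hat\mu_N(\psi_N\phi_N)^{1/2}\longrightarrow\hat\mu\,\psi^{1/2}|\xi|^{-\tau}\quad\text{weakly in }L^2 .\tag{10}$$

If the first nonzero Taylor term of $\hat\mu$ had degree at most $r$, then $|\hat\mu(\xi)|\ge c|\xi|^r$ on an open cone near zero. By the first part of (9), the limit in (10) would not belong to $L^2$. Hence $\mu\perp\Pi_r$.

Let $S$ be $X$ with the limit of the target deleted. If the target tends to infinity, delete an arbitrary point. Let $\lambda\perp\Pi_{r-1}$ be a measure on $S$. By (a), the moment conditions have locally constant rank. So there are measures $\lambda_N\perp\Pi_{r-1}$ on the corresponding sites of $\mu_N$, whose coefficients converge to those of $\lambda$.

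We have $|\hat\lambda_N(\xi)|\le C\min(1,|\xi|^r)$. The second part of (9) and dominated convergence give
$$\hat\lambda_N(\phi_N/\psi_N)^{1/2}\longrightarrow\hat\lambda\,\psi^{-1/2}|\xi|^{-\tau}\quad\text{strongly in }L^2 .$$
Since $\lambda_N$ is carried by the conditioning set, $\int\hat\mu_N\overline{\hat\lambda_N}\phi_N=0$. Passing to the limit with (10), and using (5), we obtain $[\mu,\lambda]=0$. Property (b) now gives $\mu=0$, a contradiction. $\square$

The kriging equations were used only for measures $\lambda_N\perp\Pi_{r-1}$, and not at all in Lemmas A.1 and A.3. This justifies the first part of Remark 3.5.

### A.5 Proofs of Theorem 3.2, Corollary 3.3 and Proposition 3.6

Let $\mathcal B$ be the set of sites $t$ for which there are $p\le m$ and distinct other sites $t_1,\dots,t_p$ with $(t_1-t,\dots,t_p-t)\in U_p$.

By Condition 3.1, the expected number of tuples $(t,t_1,\dots,t_p)$ of distinct sites with relative positions in a Borel set $U$ is at most $C_0^pn|U|$. A site of $\mathcal B^+$ either belongs to a tuple with relative positions in $U_p$, or extends such a tuple to one with relative positions in $U_p\times\bar B(0,1)$. Hence
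$$\mathbb E|\mathcal B^+|\le Cn\sum_p|U_p|.$$

Suppose that $nV_{n,m}\le2\Lambda^2$ and $|\mathcal B^+|\le c_1\Lambda^{-a_1}n$. Apply (3) and Lemma A.3, and translate the selected site to the origin. This shows that $N$ is attainable at every level at least $C_2\Lambda^{a_1}$, for a constant $C_2$. Therefore, whenever $N$ fails to be attainable at such a level, Markov's inequality gives
$$\mathbb P(nV_{n,m}\le2\Lambda^2)\le C\Lambda^{a_1}\sum_p|U_p| .\tag{11}$$

*Proof of Theorem 3.2(i).* Fix $\Lambda$ and use the first weight in (8). By Lemma A.2, the open sets $U_p$ can be chosen with arbitrarily small measure. For each such choice, Lemma A.4 shows that (11) holds for all large $n$. $\square$

*Proof of Theorem 3.2(ii).* We use the structure $\mathbb R_{\rm an}^{\mathbb R}$, generated by the real field, the restrictions of analytic functions to compact boxes, and the real powers. A set is definable if it is described by a first-order formula in these functions. This structure is o-minimal [17], and we need two of its properties.

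- Every definable function of one real variable is bounded by a power at infinity [17].
- A bounded definable subset of $\mathbb R^l$ with empty interior can be covered by $O(\delta^{1-l})$ balls of radius $\delta$ [23, Chapter 5].

Since $\nu\notin\mathbb N$, the set $\mathcal N_p$ is definable and invariant under dilations. It has empty interior by Lemma A.2. For $0<\delta\le1$, put
$$U_p(\delta)=\big\{t\in\mathbb R^{dp}:\ \mathrm{dist}(t,\mathcal N_p)<\delta(1+|t|)^{-dp}\big\}.$$
By the covering bound, the part of $U_p(\delta)$ in the unit ball has measure at most $C\delta$. After a dilation, the same bound shows that its part in $\{2^{j-1}\le|t|\le2^j\}$ has measure at most $C\delta2^{-j}$. Hence $|U_p(\delta)|\le C\delta$.

Use the second weight in (8), with $\nu+\beta/2\notin\mathbb N$. A Matérn kernel of non-integer smoothness $\nu'$ has the form
$$F_1(|x|^2)+|x|^{2\nu'}F_2(|x|^2),\qquad F_1,F_2\ \text{entire}.\tag{12}$$
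It is thus definable on balls. The equations defining a residual, and the integral in property 2, involve only powers of $N$, the coefficients of $\mu$, and the Matérn kernels of smoothness $\nu$ and $\nu+\beta/2$. These kernels are evaluated at points $(t-t')/N$ of a fixed ball.

Consequently, the set of pairs $(\Lambda',N)$ such that $N$ is attainable at level $\Lambda'$, with $U_p=U_p(1/\Lambda')$, is definable. By Lemma A.4 its fibers are bounded. Their supremum, set to zero for an empty fiber, is a definable function of $\Lambda'$. It is therefore at most $(\Lambda')^{a_2}$ for some $a_2>0$ and all large $\Lambda'$.

Choose $\varepsilon>0$ with $\varepsilon(a_1+1)a_2<1/d$. Take $\Lambda=n^\varepsilon$ and $\Lambda'=\Lambda^{a_1+1}$. For large $n$, we have $\Lambda'\ge C_2\Lambda^{a_1}$, and $N=n^{1/d}$ is not attainable at level $\Lambda'$. Then (11) gives $\mathbb P(nV_{n,m}\le2n^{2\varepsilon})\le Cn^{-\varepsilon}$. $\square$

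*Proof of Corollary 3.3.* By [3], a nonzero polynomial $Q$ of degree two in a Gaussian vector satisfies $\mathbb P(|Q|\le u\|Q\|_{L^2})\le Cu^{1/2}$, with a universal constant. Apply this to $Q=\hat\theta(\alpha_0)-1$, conditionally on the sites, and use Theorem 3.2(i). $\square$

*Proof of Proposition 3.6.* Here $q=0$, and $r=0$ satisfies (4). Property (a) is trivial. With $s=2\nu$, property (b) states that the square system
$$\sum_{x\in X}\mu_x=0,\qquad\sum_{x\in X\setminus\{z\}}|x-z|^s\mu_x=0\quad(z\in S)$$
is nonsingular. Its determinant is an entire function of $s$. At $s=0$ the equations force $\mu_z=0$ on $S$, and then $\mu=0$. So the determinant has at most countably many zeros.

Thus, for $\nu$ outside a countable set, all finite subsets of $\mathbb Z^d$ are generic. Let $U_p$ be the complement of the set of $p$-tuples of distinct nonzero lattice points. It is open and contains $\mathcal N_p$, and $\mathcal B$ is empty. If $nV_{n,m}$ were bounded along a subsequence, Lemma A.3 would give arbitrarily large attainable numbers at a fixed level. This contradicts Lemma A.4. $\square$

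### A.6 Proof of Theorem 3.4

Necessity follows from Theorem 3.2(i). Let $d=1$, $1/4\le H<3/4$ and $h=1/n$. We return to the original coordinates.

Divide $[0,1]$ into consecutive blocks of $2q+4$ cells of length $h$, discarding any remainder. Call a block usable if each of its $q+2$ odd-numbered cells contains a site. For large $n$, the number of usable blocks has mean at least $cn$. Its variance is $O(n)$, by the Efron–Stein inequality. So it exceeds $cn/2$ with probability tending to one.

In each usable block, pick one site from each odd-numbered cell, say $z_0<\dots<z_{q+1}$. Predict the last from the others, and give all usable blocks the same weight.

Let $\Delta_l$ be the measure representing the divided difference on $z_0,\dots,z_l$, and let $\lambda=h^{1-H}\Delta_{q+1}$. The Hermite–Genocchi formula and the recursion for divided differences give
$$|\hat\Delta_l(\omega)|\le|\omega|^l/l!,\qquad|\hat\lambda(\omega)|\le Ch^{1-H}|\omega|^q\min(|\omega|,1/h).$$
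It follows that $\|\lambda\|\le C$. For $l\le q$, it also follows that
$$|\langle\lambda,\Delta_l\rangle|\le Ch^{1-H}\int(1+|\omega|)^{-1-2H}\min(|\omega|,1/h)\,d\omega\le Ch^{1/4}.$$
Indeed, the middle expression is of order $h^H$, $h^{1/2}\log(1/h)$ or $h^{1-H}$, according as $H<1/2$, $H=1/2$ or $H>1/2$.

As $h\to0$, the Gram matrix of $\Delta_0,\dots,\Delta_q$ converges uniformly to that of the functions $(-i\omega)^l/l!$ in $L^2(f_{\alpha_0})$, which is nonsingular. Hence the projection $\lambda'$ of $\lambda$ onto the measures on $\{z_0,\dots,z_q\}$ satisfies $\|\lambda'\|\le Ch^{1/4}$.

The residual is $(\lambda-\lambda')/\|\lambda-\lambda'\|$. The coefficient of $\lambda-\lambda'$ at $z_{q+1}$ is at least $ch^{-\nu}$. Testing against a bump of width $h$ at this point, whose $H^\tau$ norm is $O(h^{-\nu})$, gives $\|\lambda-\lambda'\|\ge c$. With $j$ denoting the position of the block, we deduce the operator inequality
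$$M\preceq C\sum_jw_j\,\lambda_j\otimes\lambda_j+C\sum_jw_j\,\lambda_j'\otimes\lambda_j' .$$

The second sum has trace $O(n^{-1/2})$. By (12), $|\Gamma_{\alpha_0}^{(2q+2)}(t)|\le C|t|^{2H-2}$ for $0<|t|\le1$. Therefore $|\langle\lambda_j,\lambda_l\rangle|\le C|j-l|^{2H-2}$ for $j\ne l$. These bounds are square summable because $H<3/4$, so the first sum has Hilbert–Schmidt norm $O(n^{-1/2})$. We conclude by (3). $\square$

### A.7 Proofs of Theorem 3.8 and Corollary 3.9

For a finite set $X\subset[0,1]$, let $R_X$ be its correlation matrix. By Pólya's representation, $k(t)=\int(1-|t|/u)^+F(du)$ for a probability measure $F$ on $(0,\infty)$. If the points of $X$ are $h$-separated, with $h\le1$, each $u\le h$ contributes the identity matrix. Hence
$$R_X\succeq F((0,h])\,I\succeq\big(2\gamma(h/2)-\gamma(h)\big)I\succeq\kappa\gamma(h)\,I .\tag{13}$$
The middle inequality holds because $2\min(1,h/2u)-\min(1,h/u)\le\mathbf 1_{\{u\le h\}}$. Define
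$$b^X=R_X^{-1}\mathbf 1,\qquad L_X(x)=1-\sum_{z\in X}b_z^X\,k(x-z).$$
The function $L_X$ vanishes on $X$. It equals one minus the sum of the kriging weights for predicting at $x$ from $X$. If $\sigma_S^2(x)$ is the kriging variance under $k$, block inversion gives
$$b_x^{S\cup\{x\}}=L_S(x)/\sigma_S^2(x).\tag{14}$$

**Lemma A.5.** *Every entry of $b^X$ is at least $(\kappa/2)^{|X|-1}$, and $L_X\ge0$ on $[0,1]$.*

*Proof.* For a single point, $b^X=1$. Suppose that $b^S$ has positive entries, and let $x\in[0,1]\setminus S$. Let $z$ be a point of $S$ nearest to $x$, at distance $t$. Up to an additive constant, $L_S$ is the sum of the terms $b^S_{z'}\gamma(|\cdot-z'|)$, and $\gamma$ is concave and nondecreasing.

If $x$ is outside the convex hull of $S$, no term decreases from $z$ to $x$. Thus $L_S(x)\ge b_z^S\gamma(t)$.

Otherwise $x$ lies in a gap of $S$, of length $\ell\ge2t$. On this gap each term lies above its chord, and $L_S$ vanishes at both ends. Keeping only the excess of the term attached to $z$, we get
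$$L_S(x)\ge b_z^S\Big(\gamma(t)-\frac t\ell\gamma(\ell)\Big)\ge b_z^S\Big(\gamma(t)-\frac{\gamma(2t)}2\Big)\ge\kappa\,b_z^S\gamma(t).$$

In both cases $L_S(x)\ge\kappa b_z^S\gamma(t)$. Moreover $\sigma_S^2(x)\le1-k(t)^2\le2\gamma(t)$. By (14), $b_x^{S\cup\{x\}}\ge(\kappa/2)b_z^S$. Both claims follow by induction on $|X|$. $\square$

*Proof of Theorem 3.8.* Let $X$ be the set of all sites. Write $\hat\sigma^2=y^\top Qy$ with $Q=\sum_jw_jc_jc_j^\top$, where $c_j$ is the coefficient vector of the $j$th standardized error.

For target $x$ and conditioning set $S$, (14) gives $\mathbf 1^\top c_j=b_x^{S\cup\{x\}}\sigma_S(x)$. By (13), $\sigma_S^2(x)\ge\kappa\gamma(h)$. Lemma A.5 then yields
$$\mathbf 1^\top Q\mathbf 1\ge(\kappa/2)^{2m}\kappa\gamma(h).$$

Since $k$ is nonincreasing, $\int_0^1k(x-z)\,dx\ge\int_0^1k$ for $z\in[0,1]$. Integrating the inequality $L_X\ge0$ therefore gives $\mathbf 1^\top R_X^{-1}\mathbf 1=\sum_zb_z^X\le1/\int_0^1k$. The theorem follows from
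$$\mathrm{Var}\Big(\frac{\hat\sigma^2}{\sigma_0^2}\Big)=2\big\|R_X^{1/2}QR_X^{1/2}\big\|_2^2\ge2\Big(\frac{\mathbf 1^\top Q\mathbf 1}{\mathbf 1^\top R_X^{-1}\mathbf 1}\Big)^2.\qquad\square$$

*Proof of Corollary 3.9.* Apply Lemma A.5 to $k(t)=(1-|t|^s)^+$ and $X=\{j/(K+L):0\le j\le K+L\}$. Normalize $b^X$ to a probability vector $\pi$, whose entries are positive. The equation $R_Xb^X=\mathbf 1$ shows that $\sum_{j\ge0}\pi_j|i-j|^s$ does not depend on $i$. Hence
$$\sum_{j\ge1}B_{i,j}\pi_j=\sum_{j\ge0}\pi_j\big(i^s+j^s-|i-j|^s\big)=i^s .$$
It follows that $\sum_jb_{K,j}\,j^s=\pi_K>0$. $\square$

### A.8 Proof of Theorem 4.1

We construct a Gaussian law under which the event has probability at least $1/2$, and whose Kullback–Leibler divergence from the true law is bounded. Here the constants do not depend on the order.

Enlarging $A$, we assume that $A=[a,b]$ contains $\alpha_0$. Let $\langle\cdot,\cdot\rangle_\alpha$ be the inner product on $\mathcal V$ defined by $f_\alpha$. Since $f_b\le f_\alpha\le Cf_b$, these inner products are uniformly equivalent, and so are the associated Hilbert–Schmidt norms of tensors. Operators and traces below refer to $\langle\cdot,\cdot\rangle_b$.

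Write $e_{j,\alpha}=\mu_{j,\alpha}(Y)$, denote derivatives in $\alpha$ by a dot, and set
$$M_\alpha=\sum_jw_j\,\mu_{j,\alpha}\otimes\mu_{j,\alpha},\qquad J_\alpha=\sum_jw_j\,\dot\mu_{j,\alpha}\otimes\dot\mu_{j,\alpha}.$$
Since $f_b\le f_\alpha$, we have $\mathrm{tr}\,M_\alpha\le1$.

**Dependence on the scale.** Let $u_\alpha=\partial_\alpha\log f_\alpha=-2\tau\alpha/(\alpha^2+|\omega|^2)$. Differentiate the equations defining a residual $\mu$. For every $\lambda$ on its conditioning set,
$$\langle\dot\mu,\lambda\rangle_\alpha=-\int u_\alpha\hat\mu\overline{\hat\lambda}f_\alpha,\qquad\langle\dot\mu,\mu\rangle_\alpha=-\frac12\int u_\alpha|\hat\mu|^2f_\alpha .$$
The measure $\dot\mu$ lies in the span of $\mu$ and these $\lambda$. Bessel's inequality gives $\|\dot\mu\|_\alpha^2\le\int u_\alpha^2|\hat\mu|^2f_\alpha$. By Lemma A.1(ii),
$$\mathrm{tr}\,J_\alpha\le C\|M_\alpha\|_2 .\tag{15}$$
Next, apply the Cauchy–Schwarz inequality to $\sum_{j,l}w_jw_l\langle\mu_j,\mu_l\rangle\langle\dot\mu_j,\dot\mu_l\rangle$. For any inner product, this gives
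$$\|\dot M_\alpha\|_2^2\le4\|M_\alpha\|_2\|J_\alpha\|_2 .\tag{16}$$
Thus $\|\dot M_\alpha\|_2\le C\|M_\alpha\|_2$. By Gronwall's lemma, all the norms $\|M_\alpha\|_2$ are comparable to $\rho:=\|M_b\|_2$. By (3), so is $\sqrt v$.

Let $\bar J=\int_AJ_\alpha\,d\alpha$ and $T=(M_b+\bar J)/\rho$. Then $\mathrm{tr}\,\bar J\le C\rho$ and $\|T\|_2\le C$. Writing $\mu_{j,\alpha}-\mu_{j,\alpha'}$ as an integral of derivatives gives $M_\alpha\preceq2M_{\alpha'}+2(b-a)\bar J$. Hence, for all $\alpha\in A$,
$$M_\alpha\preceq C\rho T,\qquad\rho T\preceq2M_\alpha+C\bar J .\tag{17}$$

**The auxiliary law.** For $t\ge1$, let $\Sigma=(I+tT)^{-1}$. Let $\mathbb P_*$ be the centered Gaussian law of the observations under which $\mathrm{Cov}(\mu(Y),\lambda(Y))=\langle\Sigma\mu,\lambda\rangle_b$. Until $t$ is fixed, the constants do not depend on it. Put
$$\zeta_\alpha=\mathrm{tr}\big(M_\alpha(I-\Sigma)\big),\qquad\zeta=\rho\,\mathrm{tr}\big(T(I-\Sigma)\big).$$
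Then $\mathbb E_*\hat\theta(\alpha)=\mathrm{tr}(M_\alpha\Sigma)\le1-\zeta_\alpha$.

Let $Z=M_\alpha/(C\rho)$, with $C$ as in (17). Then $Z\preceq tT$, and $Z$ has bounded operator norm. Since inversion reverses the operator order, $I-\Sigma\succeq Z(I+Z)^{-1}\succeq cZ$. Hence $\zeta_\alpha\ge c\|M_\alpha\|_2^2/\rho\ge c\rho$. The second part of (17) gives $\zeta\le2\zeta_\alpha+C\rho\le C\zeta_\alpha$. Also $\zeta\ge\zeta_b$. Therefore
$$\sup_{\alpha\in A}\mathbb E_*\hat\theta(\alpha)\le1-c_3\zeta,\qquad\zeta\ge c\rho ,\tag{18}$$
for a constant $c_3>0$.

Let $X_\alpha=\hat\theta(\alpha)-\mathbb E_*\hat\theta(\alpha)$. By (17) and the identity $tT\Sigma=I-\Sigma$,
$$\mathbb E_*X_\alpha^2=2\|\Sigma^{1/2}M_\alpha\Sigma^{1/2}\|_2^2\le C\rho^2\,\mathrm{tr}(T^2\Sigma)=C\rho\zeta/t\le C\zeta^2/t .$$
Apply (16) with the inner product $\langle\Sigma\,\cdot,\cdot\rangle_b$. Together with (15), it gives
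$$\mathbb E_*\dot X_\alpha^2\le C\zeta t^{-1/2}\,\mathrm{tr}\,J_\alpha\le C\zeta^2t^{-1/2}.$$
Since $\sup_\alpha|X_\alpha|\le|X_b|+\int_A|\dot X_\alpha|\,d\alpha$, we obtain $\mathbb E_*\sup_\alpha|X_\alpha|\le C\zeta t^{-1/4}$.

Fix $t$ so large that this bound is at most $c_3\zeta/4$. By (18) and Markov's inequality, the event
$$\mathcal E=\Big\{\sup_{\alpha\in A}\hat\theta(\alpha)\le1-c\sqrt v\Big\}$$
has $\mathbb P_*(\mathcal E)\ge1/2$, for a small enough $c$.

**Return to the true law.** Under $\mathbb P$, the covariance operator is $I+T_{g_0}$, where $g_0=f_{\alpha_0}/f_b-1$ and $T_{g_0}$ is defined as in Lemma A.1 with scale $b$. The function $g_0$ is $O((1+|\omega|)^{-2})$, so it belongs to $L^2$ because $d\le3$.

Both covariance operators have their spectra in a fixed compact subset of $(0,\infty)$. Their difference has Hilbert–Schmidt norm at most $t\|T\|_2+\|T_{g_0}\|_2\le C$. The formula for the Gaussian Kullback–Leibler divergence thus gives $\mathrm{KL}(\mathbb P_*\,\|\,\mathbb P)\le C$. Finally,
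$$\mathrm{KL}(\mathbb P_*\,\|\,\mathbb P)\ge\mathbb P_*(\mathcal E)\log\frac1{\mathbb P(\mathcal E)}-\log2 .$$
So $\mathbb P(\mathcal E)$ is bounded below by a positive constant. $\square$
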